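# THE MAXIMAL DEVIATION OF SPECTRAL ESTIMATES AND THE GROWTH OF CUMULANTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** At a fixed point, estimates of a spectral density behave much like estimates of a probability density. Rosenblatt [16] set the two theories side by side. For the probability density he also obtained a double exponential law for the maximal deviation over an interval. For spectra he assumed that the cumulants of every order are summable (his Condition I, from [7]), observed that this acts as a kind of mixing condition, and suggested that global functionals be examined. This raises the question of how large the maximal deviation of a spectral estimate can be when nothing is known about the dependence except the sizes of the cumulant sums.

We answer this for lag window estimates based on $N$ observations, with bandwidth $1/m$, $m=N^{\beta+o(1)}$, $0<\beta<1$. The maximum is taken over a closed subinterval of $(0,\pi)$ on which the spectral density is positive. Mild conditions on the window and the covariances are given in Section 2. If $A_k$ is the absolute sum of the cumulants of order $k$, the answer depends on

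$$\tau=\limsup_{k\to\infty}k^{-2}\log^+A_k,\qquad \tau_c=\frac{1+\beta}{8\beta}.\tag{1}$$

When $\tau=0$ the double exponential law holds. When $\tau<\tau_c$ the usual simultaneous band, with a suitably enlarged critical value, keeps any prescribed level. When $\tau\geq\tau_c$ there are processes for which its coverage tends to zero along a subsequence, whatever the critical value. For finite $\tau$, the largest possible size of the standardized deviation is $\Gamma(\tau)(2\log m)^{1/2}$ to the first order. The function $\Gamma$ is explicit, equals one up to $\tau_c$, and increases afterwards. Under Condition I alone, the deviation can exceed any prescribed sequence $N^{o(1)}$.

The maximal deviation was first studied by Woodroofe and Van Ness [20] for linear processes, and later by Rudzkis [17]. Liu and Wu [14] and Kreiss, Leucht and Paparoditis [10] treat causal functions of independent variables under conditions on a coupling coefficient. Those conditions are of a different kind from ours and need only finitely many moments. The closest results are Brillinger's ([6], Section 7.7). He obtained almost sure bounds of order $N^\varepsilon$ under summability, and of order $(\log N)^{1/2}$ under a growth condition of factorial type. Growth like a power of $k!$ is also the customary assumption in the method of cumulants [8]. All such growth lies well inside the case $\tau=0$.

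A lemma of Rudzkis, Saulis and Statulevičius ([18]; see [8], Theorem 2.2) controls a one-dimensional tail up to a small multiple of $s^{1/2}$ by means of $s$ cumulants. To find the exact threshold we use instead the extremal polynomials and measures of the classical moment problem [1]. Similar uses of these occur in work on limited independence ([2], [3]). The examples are related in spirit to the stationary counterexample of Bradley and Pruss [5], and the use of sojourn times in Section 6 follows Berman [4].

**2. The cumulants of a spectral estimate.** Let $X_t$ be a real strictly stationary sequence with mean zero and moments of all orders. Write $c_k(v_1,\dots,v_{k-1})$ for the joint cumulant of $X_0,X_{v_1},\dots,X_{v_{k-1}}$, and set

$$A_k=\sum_v|c_k(v)|,\qquad A_k^*=\sum_v\Big(1+\sum_j|v_j|\Big)|c_k(v)|.$$

Condition I amounts to the finiteness of every $A_k^*$. The following assumptions are in force throughout.

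(a) *All the $A_k$ and $A_2^*$ are finite, and the spectral density $f$ is positive on a closed interval $J\subset(0,\pi)$ of length $|J|>0$.*

(b) *The lag window $w$ is even and absolutely continuous, $w(0)=1$, and $|w(x)|+|w'(x)|\leq C(1+|x|)^{-2}$.*

(c) *$\log m/\log N\to\beta$, with $0<\beta<1$.*

The Bartlett and Parzen windows satisfy (b), as does the transform of Epanechnikov's weight function. The letters $C,c$ denote positive constants that may change from line to line. The estimate is

$$f_N(\lambda)=\frac1{2\pi N}\sum_{s,t=1}^Nw\Big(\frac{s-t}m\Big)\cos((s-t)\lambda)X_sX_t.$$

Let $\hat H(t)=\int H(x)e^{itx}dx$ and

$$\kappa=\int w^2,\qquad \rho=\kappa^{-1}\widehat{w^2},\qquad \omega^2=\kappa^{-1}\int x^2w^2(x)\,dx.$$

On the interval $mJ$, of length $T=m|J|$, define

$$Y(t)=\Big(\frac N{m\kappa}\Big)^{1/2}\frac{f_N(t/m)-Ef_N(t/m)}{f(t/m)},\qquad M_N=\max_{t\in mJ}|Y(t)|.$$

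The usual band corresponds to the level

$$u_N(z)=\{2\log(T\omega/\pi)+2z\}^{1/2}=(2\log m)^{1/2}+o(1).$$

Both $Y(t)$ and $Y'(t)$ are bounded linear combinations of variables $(Nm)^{-1/2}\{Q(a)-EQ(a)\}$. Here $Q(a)=\sum_{s,t=1}^Na(s-t)X_sX_t$, and with $\lambda=t/m$,

$$a(v)=w(v/m)\cos v\lambda\quad\text{or}\quad a(v)=(v/m)w(v/m)\sin v\lambda.$$

In both cases $|a|\leq C$, $\sum a(v)^2\leq Cm$ and $\sum_{|v|<N}|a(v)|\leq Cm\log N$.

(i) Let $\mathbf Q_a$ be the matrix of $Q(a)$ and $\mathbf C$ the covariance matrix of the sample. Then

$$\operatorname{Cov}(Q(a),Q(b))=2\operatorname{tr}(\mathbf Q_a\mathbf C\mathbf Q_b\mathbf C)+O(NA_4).$$

The functions $w(x)$ and $xw(x)$ have square integrable derivatives, and $A_2^*<\infty$. Therefore $a*c_2-2\pi f(\lambda)a$ has $\ell^2$ norm $O(m^{-1/2})$. Truncating the convolution to the sample changes column $t$ of $\mathbf Q_a\mathbf C$ by at most $Cm^{1/2}\sum_{u\notin[1,N]}|c_2(u-t)|$ in norm, and the last sums have bounded total over $t$. In the Hilbert–Schmidt norm this gives

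$$\|\mathbf Q_a\mathbf C-2\pi f(\lambda)\mathbf Q_a\|_{HS}^2\leq C(N/m+m),\qquad \|\mathbf Q_a\|_{HS}^2\leq CNm.$$

Also $\operatorname{tr}\mathbf Q_a\mathbf Q_b=N\sum a(v)b(v)+O(m^2\log N)$. If $H$ and $H'$ are integrable, then $\hat H(t)=O(1/|t|)$ and

$$m^{-1}\sum_vH(v/m)e^{iv\theta}=\hat H(m\theta)+O(1/m),\tag{2}$$

uniformly on compact subsets of $|\theta|<2\pi$. Apply this at the sum and the difference of the two frequencies. Since $f'$ is bounded, we obtain, uniformly on $mJ$,

$$\begin{gathered}EY(t)Y(s)=\rho(t-s)+O(N^{-c}),\\ EY(t)Y'(t)=O(N^{-c}),\qquad EY'(t)^2=\omega^2+O(N^{-c}).\end{gathered}\tag{3}$$

(ii) The joint cumulant of $Q(a_1),\dots,Q(a_k)$ is a sum over the indecomposable partitions of a table with $k$ rows and two columns [12]. There are at most $(2k)^{2k}$ of these. Only partitions whose parts have sizes $s_1,\dots,s_p\geq2$ contribute.

Regard the parts as vertices and the rows as edges. The resulting graph is connected. Choose a spanning tree, bound the factors $a_i$ off the tree by $C$, and sum over the time indices from the leaves inward. The partition contributes at most $C^kN(m\log N)^{p-1}\prod A_{s_i}$. Since $\sum s_i=2k$, a cumulant of order $k$ of the $Y(t),Y'(t)$ is at most

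$$(Ck^2\log N)^k\,\frac Nm\,\max\prod_i\{mA_{s_i}(Nm)^{-s_i/4}\}.\tag{4}$$

For bounded $s\geq2$ the factor in braces is at most $C(m/N)^{s/4}$. Thus for bounded $k\geq3$, (4) is at most $C(\log N)^k(m/N)^{k/6}$.

Now let $\tau<(1-\delta)\tau'$ with $0<\delta<1$, and let $k\leq\log(Nm)/(8\tau')$. For $s\leq2k$,

$$A_s\leq Ce^{(1-\delta)\tau's^2}\leq C(Nm)^{(1-\delta)s/4}.$$

If $s\geq4/\delta$ the factor in braces is then at most $CN^{-\delta s/4}$. So for every $s$ it is at most $C(m/N)^{\delta s/4}$. For $k\geq4/\delta$ it follows that (4) is at most $(Ck^2\log N)^k(m/N)^{\delta k/4}$. We have proved the following.

LEMMA 1. *Let $K$ be a fixed integer, or let $K=\log(Nm)/(8\tau')$ with $\tau<\tau'<\infty$. There is a $c>0$ such that, for large $N$, (3) holds and every joint cumulant of order $k$, $3\leq k\leq K$, of the variables $Y(t),Y'(t)$, $t\in mJ$, is at most $N^{-ck}$ in modulus.*

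**3. Polynomials and the normal distribution.** Let $\gamma$ be the standard normal distribution in any dimension, and write $\gamma(F)=\int F\,d\gamma$. Let $h_j$ be its orthonormal polynomials on the line, and set

$$\Lambda_n(a)=\Big\{\sum_{j=0}^nh_j(a)^2\Big\}^{-1}.$$

We shall need two classical facts ([1], Chapters 1 and 2). First, if $h_n(a)\neq0$, there is a probability measure on the $n+1$ zeros of $h_n(a)h_{n+1}-h_{n+1}(a)h_n$ that has the moments of $\gamma$ up to order $2n$ and has mass $\Lambda_n(a)$ at $a$. If $a\geq2(n+1)^{1/2}$, interlacing shows that it is carried by $[-a,a]$. The same interval carries the measure with an atom at zero when $n$ is even, and that atom has mass $\Lambda_n(0)\geq1/(n+1)$.

Second, for every $a$ there are Markov–Stieltjes polynomials $p_a^\pm$, of degree at most $2n$, with

$$p_a^-\leq1_{(-\infty,a)},\qquad 1_{(-\infty,a]}\leq p_a^+,\qquad \gamma(p_a^+-p_a^-)=\Lambda_n(a).\tag{5}$$

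The asymptotic behavior of $\Lambda_n$ is known ([19], Theorem 8.22.9; [13]). Uniformly for $|a|\leq2(1-\varepsilon)n^{1/2}$,

$$\Lambda_n(a)\sim(2\pi)^{1/2}(4n-a^2)^{-1/2}e^{-a^2/2}.\tag{6}$$

For fixed $\phi>0$,

$$n^{-1}\log\Lambda_n(2n^{1/2}\cosh\phi)\to-(1+2\phi+e^{-2\phi}).\tag{7}$$

Relation (7) is the Plancherel–Rotach formula for $h_n$, together with the fact that $h_j(a)$ increases with $j\leq n$ when $a\geq2n^{1/2}$.

Finally, a polynomial $F$ of degree at most $K$ satisfies the hypercontractive inequality $\|F\|_q\leq(q-1)^{K/2}\|F\|_2$ in $L^q(\gamma)$, $q\geq2$ ([9], Chapter 5). The case $q=4$ and Hölder's inequality give

$$\|F\|_2\leq3^K\|F\|_1.\tag{8}$$

LEMMA 2. *Suppose the cumulants of order $k$ of a random vector $Z$ in $R^d$ differ from those of $\gamma$ by at most $\eta^k$ for $1\leq k\leq K$, and that $K\eta\leq\frac14$. Then every polynomial $F$ of degree at most $K$ satisfies*

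$$|EF(Z)-\gamma(F)|\leq C_dK\eta\,\gamma(|F|).$$

To see this, let $d_\alpha$ be the differences of the cumulants and write

$$\exp\Big(\sum_{1\leq|\alpha|\leq K}d_\alpha s^\alpha/\alpha!\Big)=\sum_\alpha b_\alpha s^\alpha.$$

The exponent is bounded by $e^d$ when all $|s_i|\leq1/\eta$. Hence $b_0=1$ and $|b_\alpha|\leq C_d\eta^{|\alpha|}$. Comparing the formal moment generating functions to order $K$ gives

$$EF(Z)=\sum_{|\alpha|\leq K}b_\alpha\gamma(\partial^\alpha F)=\sum_{|\alpha|\leq K}b_\alpha\gamma(FH_\alpha),$$

where the $H_\alpha$ are the monic Hermite polynomials. By hypercontractivity $\|H_\alpha\|_{2K}\leq(2K)^{|\alpha|}$. By (8), the norm of $F$ with the conjugate exponent is at most $\|F\|_1^{1-1/K}\|F\|_2^{1/K}\leq3\|F\|_1$. Summing over $\alpha\neq0$ proves the lemma.

The error is relative to $\gamma(|F|)$, so the lemma stays useful when $F$ detects an event of very small probability.

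**4. An upper bound for the maximal deviation.** Let $2n+2\leq K$, with $K$ as in Lemma 1. Given a level $u$, set

$$p(x)=\Lambda_n(u)\sum_{j=0}^nh_j(u)h_j(x).$$

Then $p(u)=1$, $\gamma(p^2)=\Lambda_n(u)$ and $\gamma(p'^2)\leq n\Lambda_n(u)$. Let $t_0$ be the left end of $mJ$. If $Y$ takes the value $u$ somewhere, then

$$1\leq p(Y(t_0))^2+2\int_{mJ}|p'(Y)|\,|p(Y)Y'|\,dt.$$

Take expectations, use the Schwarz inequality, and apply Lemmas 1 and 2 to $(Y(t),Y'(t)/\omega)$. The right side has mean at most $(1+o(1))\Lambda_n(u)(1+2T\omega n^{1/2})$. The same holds for $-Y$. If $M_N>u$, then either $|Y(t_0)|>u$ or $Y$ takes one of the values $\pm u$. Hence

$$P[M_N>u]\leq(4+o(1))T\omega n^{1/2}\Lambda_n(u)+2u^{-2}.\tag{9}$$

With $n$ fixed, $\Lambda_n(u)=O(u^{-2n})$, and we recover Brillinger's order $N^\varepsilon$.

If $\tau<\tau'<\infty$ we may take $n=\lfloor\log(Nm)/(16\tau')\rfloor-1$, so that

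$$n\sim\frac{\tau_c}{2\tau'}\log m.\tag{10}$$

Suppose first that $\tau'<\tau_c$ and $u=u_N(z)$. Then $u^2/4n\to\tau'/\tau_c<1$. By (6), the right side of (9) tends to $(2\pi)^{3/2}(1-\tau'/\tau_c)^{-1/2}e^{-z}$.

Suppose next that $\tau'>\tau_c$ and $u=2n^{1/2}\cosh\phi$. By (7) and (10), the right side of (9) tends to zero when $1+2\phi+e^{-2\phi}>2\tau'/\tau_c$. Moreover $u/(2\log m)^{1/2}\to(\tau_c/\tau')^{1/2}\cosh\phi$.

Accordingly, define $\Gamma(\tau)=1$ for $\tau\leq\tau_c$. For $\tau\geq\tau_c$ define

$$\Gamma(\tau)=(\tau_c/\tau)^{1/2}\cosh\phi,\qquad\text{where }\ 1+2\phi+e^{-2\phi}=2\tau/\tau_c,\ \ \phi\geq0.\tag{11}$$

With $s=2\phi$ one has $\Gamma^2=(1+\cosh s)/(1+s+e^{-s})$, whose derivative is $s\sinh s/(1+s+e^{-s})^2$. So $\Gamma$ is continuous, and is strictly increasing beyond $\tau_c$. Letting $\tau'$ decrease to $\tau$ in the first case and to $\max(\tau,\tau_c)$ in the second gives the following result.

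THEOREM 1. *Assume (a), (b) and (c). Then $M_N/N^\varepsilon\to0$ in probability for every $\varepsilon>0$. If $\tau<\infty$, then for every $\varepsilon>0$*

$$P[M_N>(\Gamma(\tau)+\varepsilon)(2\log m)^{1/2}]\to0.$$

*If $\tau<\tau_c$, then for every $z$*

$$\limsup_{N\to\infty}P[M_N>u_N(z)]\leq(2\pi)^{3/2}(1-\tau/\tau_c)^{-1/2}e^{-z}.$$

For the customary choice $\beta=1/5$ the critical index is $\tau_c=3/4$. Table 1 shows how quickly the band must widen beyond the critical index.

TABLE 1

| $\tau/\tau_c$ | $\leq1$ | 1.25 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $\Gamma(\tau)$ | 1 | 1.06 | 1.19 | 1.62 | 3.53 | 8.28 |

**5. Processes that attain the bound.** The idea is to change the distribution of the energy of white noise in each narrow frequency band. Many moments are left unchanged, but a large value is given the greatest probability that these moments allow. Stages (i) to (iv) deal with a single large $N$, and stage (v) combines infinitely many.

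Fix a closed interval $I\subset J$ of positive length and $0<\varepsilon<1/3$. Since $\int\hat w^2=2\pi\kappa$, we can divide a symmetric interval into $R$ pieces of equal length $\sigma$ so that the averages $\bar w_1,\dots,\bar w_R$ of $\hat w$ over the pieces satisfy

$$\sigma|\bar w|^2\geq(1-\varepsilon)^22\pi\kappa.\tag{12}$$

Let $e=\bar w/|\bar w|$, and let $D$ be an even integer nearest to $\sigma N/(\pi m)$. There are two more parameters. One is an even integer $n\geq2$ with $n=O(\log N)$. The other is a level $y\geq2(n+1)^{1/2}$ with $y\to\infty$ and $y=N^{o(1)}$. Put $\Delta=R^{1/2}y+\log N$.

(i) Let $S^0$ have $R$ independent coordinates distributed as $(\chi_D^2-D)/(2D)^{1/2}$. We shall find a probability measure $\nu$ on the cube $\mathcal C=[-\Delta,\Delta]^R$ that has the moments of $S^0$ up to order $2n$ and satisfies

$$\nu(\{ye\})\geq\tfrac12(n+1)^{1-R}\Lambda_n(y).\tag{13}$$

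The cumulants of $S^0$ of order $k\geq3$ are at most $(2kD^{-1/6})^k$, so Lemma 2 applies with $K=2n$. Let $F$ have degree at most $2n$ and be nonnegative on $\mathcal C$. By (8),

$$\gamma(|F|1_{\mathcal C^c})\leq3^{2n}\gamma(\mathcal C^c)^{1/2}\gamma(|F|)=o(1)\gamma(|F|).$$

Thus $\gamma(F)$ and $EF(S^0)$ are both $(1+o(1))\gamma(|F|)$, uniformly in $F$. For large $N$ the functional $F\mapsto EF(S^0)-\frac12\gamma(F)$ is therefore positive. By the Riesz extension theorem it is represented by a positive measure $\nu_1$ on $\mathcal C$.

Take an orthonormal basis beginning with $e$. Let $\nu_0$ be the product, in this basis, of the measure of Section 3 with an atom at $y$ and $R-1$ copies of the one with an atom at zero. It is carried by $\mathcal C$ and has the moments of $\gamma$ up to order $2n$. Then $\nu=\nu_1+\frac12\nu_0$ has the required properties.

(ii) Consider $N$ consecutive times. Group the frequencies $2\pi l/N$ in $I$ into *cells* of $D/2$ consecutive frequencies, and the cells into *bands* of $R$ consecutive cells, discarding any remainder. The number $B$ of bands is of the exact order $m$. The sines and cosines of a cell span a subspace of dimension $D$. By the usual bound for the Dirichlet kernel, its projection $\Pi$ satisfies

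$$\sum_{s,t}|\Pi(s,t)|\leq CN\log N.\tag{14}$$

Define a random vector $V$ in $R^N$ as follows. Each band receives an independent vector $S$ with distribution $\nu$. The component of $V$ in the $i$th cell of the band is

$$(D+(2D)^{1/2}S_i)^{1/2}\,\Theta_i,$$

where the $\Theta_i$ are independent and uniform on the unit spheres of the cells. On the complement of all the cells, $V$ is standard normal and independent of the rest.

Averaging over the $\Theta_i$ turns a polynomial of degree $4n$ in the components of a band into a polynomial of degree at most $2n$ in $S$. So each band, and $V$ itself, has standard normal moments up to order $4n$.

To obtain a stationary sequence, mark the integers independently with probability $1/N$. Call $s$ a *start* if it is marked and no other mark is at distance less than $N$. After each start, put an independent copy of $V$ on the block $s+1,\dots,s+N$. Put independent standard normal variables everywhere else. The resulting sequence $\xi_t$ is stationary and $3N$-dependent, and has moments of all orders. Even conditionally on the marks, its moments up to order $4n$ are those of Gaussian white noise. The probability of a start in $[0,\varepsilon N]$ is at least $\varepsilon\exp(-2)$.

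(iii) In this stage assume that $n$ is of the exact order $\log N$. We estimate $A_k^*(\xi)$ for $k>4n$. Only times in $W=[-3kN,3kN]$ are involved, and $W$ meets at most $6k+2$ blocks. For $a$ supported in $W$, let

$$\Phi(a)=E\exp(\langle a,\xi\rangle-\tfrac12|a|^2).$$

For a power series $F=\sum F_\alpha a^\alpha$ put $\|F\|_z=\sum|F_\alpha|z^{|\alpha|}$. This norm is submultiplicative.

Given the marks, $\Phi$ is a product of at most $(6k+2)B$ factors $\Phi_b$, one for each band of each block. Given $S$ as well, $\Phi_b$ is a product over the cells. With $q=|\Pi a|^2$ and $x=\frac12(D+(2D)^{1/2}S_i)$, the factor of a cell is

$$\exp(-q/2)\sum_l\frac{(xq/2)^l}{l!\,(D/2)_l}=\sum_l\frac{L_l^{(D/2-1)}(x)}{(D/2)_l}\Big(-\frac q2\Big)^l.\tag{15}$$

Here $(\cdot)_l$ is the rising factorial and the $L_l$ are Laguerre polynomials ([19], Section 5.1). Their generating function is $(1-r)^{-D/2}\exp(-xr/(1-r))$. Since $|S_i|\leq\Delta$, it is bounded on the circle $|r|=1/(\Delta D^{1/2})$. So the coefficient of $q^l$ in (15) is at most $C(\Delta D^{-1/2})^l$ in modulus. By (14), $\|q\|_z\leq Cz^2N\log N$. It follows that $\|\Phi_b\|_{z_0}\leq C$, where

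$$z_0^{-2}=C\Delta D^{-1/2}N\log N=(Nm)^{1/2}N^{o(1)}.$$

By (ii), $\Phi_b-1$ has no terms of degree $4n$ or less. With $z=z_0/k$ we therefore have $\|\Phi_b-1\|_z\leq Ck^{-4n}$. Now $(6k+2)Bk^{-4n}\to0$ uniformly in $k>4n$. Hence $\|\Phi-1\|_z\leq\frac12$, first conditionally on the marks and then unconditionally. It follows that $\|\log\Phi\|_z\leq1$.

The terms of degree $k$ in $\log\Phi$ are given by the cumulants of order $k$, so $A_k(\xi)\leq k!\,z^{-k}$. Since $1+\sum|v_j|\leq3k^2N$ wherever the cumulant is not zero,

$$A_k^*(\xi)\leq3k^2N\,k^{2k}\{(Nm)^{1/4}N^{o(1)}\}^k,\qquad k>4n.\tag{16}$$

The $o(1)$ does not depend on $k$. The cumulants of orders $3$ to $4n$ vanish.

(iv) Let $\psi$ be a smooth even function on the circle, with $0\leq\psi\leq1$ and $\psi=1$ on $I$. Let $\Psi$ be the filter with this transfer function. Suppose that $X=\Psi\xi+X^\circ$. Here $X^\circ$ is independent of $\xi$ and has, up to order four, the moments of a centered Gaussian sequence with spectral density $(1-\psi^2)/2\pi$. Then $X$ is a white noise with unit variance. The estimates below do not depend on $X^\circ$ in any other way.

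Condition on a start at $s\in[0,\varepsilon N]$. Call a band of the corresponding block *high* if its vector $S$ equals $ye$. Condition further on a given band being high. Let $\lambda$ be its central frequency and $\mathbf Q$ the matrix of $2\pi Nf_N(\lambda)$, so that

$$Y(m\lambda)=(Nm\kappa)^{-1/2}(\langle\mathbf QX,X\rangle-\operatorname{tr}\mathbf Q).$$

Write $X=U+U'$, where $U$ is the filtered component of this band. The vector $U'$ is independent of $U$ and has Gaussian moments up to order four. The covariance operators of $U$ and $U'$ have norms at most $2$ and $1$.

For independent uniform unit vectors in dimension $D$ and a matrix $\mathbf M$,

$$\operatorname{Var}\langle\mathbf M\Theta_i,\Theta_i\rangle\leq2D^{-2}\|\mathbf M\|_{HS}^2,\qquad E\langle\mathbf M\Theta_i,\Theta_j\rangle^2=D^{-2}\|\mathbf M\|_{HS}^2\quad(i\neq j).$$

Thus $\langle\mathbf QU,U\rangle$, $\langle\mathbf QU,U'\rangle$ and $\langle\mathbf QU',U'\rangle$ each have variance at most $C\|\mathbf Q\|_{HS}^2\leq CNm$. The conditional variance of $Y(m\lambda)$ is therefore bounded. Its conditional mean is

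$$(Nm\kappa)^{-1/2}(2/D)^{1/2}\,y\sum_ie_i\operatorname{tr}(\mathbf Q\Psi\Pi_i\Psi).\tag{17}$$

Let $\chi_\theta(t)$ equal $N^{-1/2}\exp(it\theta)$ on the block and zero elsewhere. For $\theta\in I$ we have $|\Psi\chi_\theta-\chi_\theta|=O(N^{-1/2})$. The operator norm of $\mathbf Q$ is $O(m)$. By (2),

$$\begin{aligned}\langle\mathbf Q\chi_\theta,\chi_\theta\rangle&=N^{-1}\sum_v(N-s-|v|)_+w(v/m)\cos v\lambda\cos v\theta\\&=(1-s/N)\tfrac12m\,\hat w(m(\theta-\lambda))+o(m).\end{aligned}$$

Summing over the frequencies $\pm\theta$ of the cell shows that the trace in (17) is $(1-s/N)\frac12mD(\bar w_i+o(1))$. By (12), the mean (17) is at least $(1-\varepsilon)^2y-o(y)$. Consequently $Y(m\lambda)\leq(1-3\varepsilon)y$ has conditional probability $O(y^{-2})$.

The number of high bands is binomial with mean $\mu=B\nu(\{ye\})$. Suppose that $\mu\to\infty$. There are then at least $\mu/2$ high bands with probability tending to one. The expected number of high bands with $Y(m\lambda)\leq(1-3\varepsilon)y$ is $O(\mu y^{-2})$. By Markov's inequality,

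$$P[\text{there is a start in }[0,\varepsilon N],\ \text{and }M_N\leq(1-3\varepsilon)y]\to0.\tag{18}$$

(v) Choose disjoint intervals $I_r\subset J$, $r\geq1$, with corresponding functions $\psi_r$ whose supports are disjoint. Let

$$X=\sum_r\Psi_r\xi^{(r)}+X^{(0)}.\tag{19}$$

The terms are independent, $\xi^{(r)}$ is constructed as above on $I_r$, and $X^{(0)}$ is Gaussian with spectral density $(1-\sum\psi_r^2)/2\pi$.

The indices $r$ are divided into consecutive finite groups. The members of the $j$th group share their parameters $\varepsilon_j,N_j,n_j,y_j$, and we shall have $n_j\to\infty$. For a given order, all but finitely many terms of (19) have Gaussian moments up to that order. So the series converges in every $L^p$. Each cumulant of order $k\geq3$ is a finite sum of cumulants of the terms. Filtering multiplies $A_k^*$ by at most $C_r^k$, with $C_r$ depending only on $\psi_r$. Thus $X$ is a white noise that satisfies Condition I.

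Having chosen $\varepsilon_j$, take the $j$th group so large that, with probability at least $1-1/j$, some member has a start in $[0,\varepsilon_jN_j]$. The required size does not depend on $N_j$. Then take $N_j$ large. Provided that $\mu\to\infty$, (18) gives

$$P[M_{N_j}>(1-3\varepsilon_j)y_j]\geq1-2/j.\tag{20}$$

It remains to choose the parameters. Given $\tau\in[\tau_c,\infty)$, let $\tau_j=\tau+1/j$. Since $\Gamma(\tau_j)>\Gamma(\tau)$, there are $\phi_j>0$ and $\varepsilon_j>0$ with

$$1+2\phi_j+\exp(-2\phi_j)<2\tau_j/\tau_c,\qquad(1-3\varepsilon_j)(\tau_c/\tau_j)^{1/2}\cosh\phi_j>\Gamma(\tau).$$

Let $n$ be an even integer nearest to $\log(Nm)/(16\tau_j)$, and let $y=2n^{1/2}\cosh\phi_j$. By (7), (10) and (13), the first inequality makes $\mu$ grow like a positive power of $m$. The second makes $(1-3\varepsilon_j)y>\Gamma(\tau)(2\log m)^{1/2}+1$ for large $N$.

For $k>4n$ we have $\frac14\log(Nm)\leq(\tau_j+o(1))k$. By (16), if $N_j$ is large enough, every member of the $j$th group satisfies

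$$A_k^*(\Psi_r\xi^{(r)})\leq2^{-r}\exp\{(\tau+2/j)k^2\},\qquad k\geq3.$$

For any fixed $r$, (16) also gives $\log^+A_k^*(\Psi_r\xi^{(r)})=O(k\log k)$. Therefore $\limsup k^{-2}\log A_k^*(X)\leq\tau$. By (20) and Theorem 1, the index (1) cannot be smaller than $\tau$.

If instead a positive sequence $g(N)=N^{o(1)}$ is given, take $n=2j$, $\varepsilon_j=1/6$ and $y=2\max(g(N),\log N)$. Then $\Lambda_n(y)=N^{-o(1)}$, so that again $\mu\to\infty$. Stage (iii) is not needed in this case.

THEOREM 2. *Let $w$, $m$ and $J$ be as in Section 2, and let $\tau_c\leq\tau<\infty$. There is a strictly stationary white noise satisfying Condition I, with index (1) equal to $\tau$, such that along a subsequence of sample sizes*

$$P[M_N>\Gamma(\tau)(2\log m)^{1/2}+1]\to1.$$

*For any positive $g(N)=N^{o(1)}$ there is a strictly stationary white noise satisfying Condition I such that $P[M_N>g(N)]\to1$ along a subsequence.*

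Thus the order $N^\varepsilon$, the constant $\Gamma(\tau)$ and the strict inequality $\tau<\tau_c$ in Theorem 1 are all best possible. The examples are time-invariant functions of a two-sided sequence of independent, identically distributed variables, and so are ergodic. Their index is unchanged if $A_k^*$ is used in place of $A_k$.

**6. The limiting distribution when $\tau=0$.** In this case Lemma 1 holds with $K=L\log N$ for every fixed $L$. Let $G$ be a stationary Gaussian process with mean zero and covariance $\rho$, and let $M_N^*=\max_{mJ}|G|$. We have $\rho(t)=1-\frac12\omega^2t^2+o(t^2)$ at zero and $\rho(t)=O(1/|t|)$ at infinity. Under these conditions ([11], Theorem 11.1.5),

$$P[M_N^*\leq u_N(z)]\to\exp(-e^{-z}).\tag{21}$$

We shall transfer this to $M_N$. Write $\ell=(\log N)^{1/2}$.

(i) Fix $d$, $A$ and $\varepsilon>0$. Let $Z=(Y(t_1),\dots,Y(t_d))$ and $Z^*=(G(t_1),\dots,G(t_d))$. For a Borel set $\mathcal E$, let $\mathcal E'$ be its neighborhood of radius $\varepsilon/\ell$. We claim that for large $N$, uniformly in $\mathcal E$ and the $t_i$,

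$$P[Z\in\mathcal E]\leq(1+\varepsilon)P[Z^*\in\mathcal E']+N^{-A},\tag{22}$$

and that the same holds with $Z$ and $Z^*$ exchanged.

The covariance matrices $\Sigma$ and $\Sigma^*$ may be nearly singular. With $c$ as in Lemma 1 and $\zeta$ an independent standard normal vector, set

$$U=(\Sigma+N^{-c}\mathbf I)^{-1/2}(Z+N^{-c/2}\zeta).$$

This vector has identity covariance, and its cumulants of order $3\leq k\leq K$ are at most $(d^{1/2}N^{-c/2})^k$. So Lemma 2 applies to it. The moment of order $2\lceil\ell^2\rceil$ shows that, for a large constant $b$, both $U$ and $\zeta$ lie in $[-b\ell,b\ell]^d$ outside an event of probability $N^{-A-1}$. Outside this event, (3) gives $Z=(\Sigma^*)^{1/2}U+o(1/\ell)$.

Cover $[-b\ell,b\ell]^d$ by disjoint cubes of side $\delta/\ell$, with $\delta$ small. Since $\Sigma^*$ is bounded, the claim follows once $P[U\in\mathcal D]/\gamma(\mathcal D)$ is shown to be uniformly close to one for these cubes $\mathcal D$.

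An edge $\mathcal D_i$ with endpoints $a,a'$ has normal measure at least $c_{b,\delta}\,\ell^{-1}(e^{-a^2/2}+e^{-a'^2/2})$. Take $n$ to be a large multiple of $\ell^2$. By (5) and (6) there are polynomials $p_i^-\leq1_{\mathcal D_i}\leq p_i^+$ of degree at most $2n$ for which $\gamma(p_i^+-p_i^-)/\gamma(\mathcal D_i)$ is as small as we please. Put

$$F^+=\prod_ip_i^+(x_i),\qquad F^-=F^+-\sum_i(p_i^+-p_i^-)(x_i)\prod_{j\neq i}p_j^+(x_j).$$

Then $F^-\leq1_{\mathcal D}\leq F^+$, and $\gamma(F^+-F^-)/\gamma(\mathcal D)$ is as small as we please. Also $\gamma(|F^\pm|)\leq\gamma(\mathcal D)+\gamma(F^+-F^-)$. Choose $L$ so that $K\geq2dn$; the choices of $b$, $\delta$ and $n$ did not involve $c$. Lemma 2, applied to $F^\pm$, proves the claim.

(ii) Consider the normalized sojourn time

$$O_N(z)=\ell\int_{mJ}1\{|Y(t)|>u_N(z)\}\,dt,$$

and let $O_N^*(z)$ be the same quantity for $G$. We show that

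$$\limsup_N E\,O_N^*(z)^d\leq C_z^d\,d!.\tag{23}$$

This moment is $\ell^d$ times the integral over $t_1,\dots,t_d$ of the probability that all $|G(t_i)|$ exceed $u=u_N(z)$. Split the points into $p$ clusters at the gaps longer than $\ell^3$. Let the $i$th cluster have endpoints $a_i\leq b_i$ and diameter $s_i$.

On the event in question, for one of at most $4^p$ choices of signs, all the variables $Z_i=\frac12(\pm G(a_i)\pm G(b_i))$ exceed $u$. Their variances are at most $v_i=\frac12(1+|\rho(s_i)|)$, and their covariances are $O(\ell^{-3})$. Add an independent centered Gaussian vector that brings the covariance matrix up to $\operatorname{diag}(v_i+\ell^{-5/2})$. The correlations of the added vector tend to zero, so all its coordinates are positive with probability $2^{-p}+o(1)$. Since $1-|\rho(s)|\geq c\min(s^2,1)$, the probability of the event is at most

$$\prod_{i=1}^p\frac C{\ell T}\exp\{-c\ell^2\min(s_i^2,1)\}.$$

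After integration, a cluster of one point contributes at most $C$. A cluster of $j\geq2$ points contributes at most

$$C\ell^{j-1}j(j-1)\int_0^{d\ell^3}s^{j-2}\exp\{-c\ell^2\min(s^2,1)\}\,ds\leq C^jj!+o(1).$$

The sum of $\prod j!$ over all partitions of the $d$ points is at most $2^dd!$. This proves (23).

(iii) The moments in (23) are monotone in $z$. By Helly's theorem, any subsequence has a further subsequence along which they converge for all $d$ and $z$, to $\mu_d(z)$ say. We work along this subsequence. Let $z$ be a continuity point of every $\mu_d$; only countably many points are excluded.

For fixed $\delta>0$, the difference $u_N(z+\delta)-u_N(z)$ is asymptotic to $\delta/((2\beta)^{1/2}\ell)$. So (22) and its reverse, with $A=d+1$, show that $E\,O_N(z)^d\to\mu_d(z)$ as well. By (23) these moments determine a distribution. Hence $O_N(z)$ and $O_N^*(z)$ converge in distribution to the same variable $O(z)$.

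(iv) It remains to exclude very brief excursions. With $u=u_N(z)$, let

$$H=\ell\int_{mJ}1\{|Y(t)|>u\}Y'(t)^2\,dt.$$

Take $n=\lceil u^2\rceil$. The polynomial $p=1-p_u^-$ majorizes $1_{[u,\infty)}$, and $\gamma(p)\leq C/(\ell T)$ by (5) and (6). Lemma 2, applied to $(p(Y)+p(-Y))Y'^2$, gives $EH\leq C$. The same bound holds for $G$, whose paths are absolutely continuous and for which $G(t)$ and $G'(t)$ are independent.

If $|Y(t_0)|\leq u$ and $M_N>u_N(z+\delta)$, then

$$\int1\{|Y|>u\}|Y'|\,dt\geq c\delta/\ell.$$

By the Schwarz inequality, $O_N(z)H\geq c^2\delta^2$. Thus for every $\varepsilon>0$,

$$P[M_N>u_N(z+\delta)]\leq P[O_N(z)\geq\varepsilon]+C\varepsilon/\delta^2+o(1).$$

Let $N\to\infty$ and then $\varepsilon\to0$. We find that

$$\limsup P[M_N>u_N(z+\delta)]\leq P[O(z)>0]\leq\liminf P[M_N^*>u_N(z)].$$

The same holds with $M_N$ and $M_N^*$ exchanged. The admissible $z$ are dense, $\delta$ is arbitrary, and the limit in (21) is continuous. Since the original subsequence was arbitrary, we have the following theorem.

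THEOREM 3. *Assume (a), (b) and (c), and suppose that $\log^+A_k=o(k^2)$. Then for every $z$,*

$$P\Big[\max_{\lambda\in J}\Big(\frac N{m\kappa}\Big)^{1/2}\frac{|f_N(\lambda)-Ef_N(\lambda)|}{f(\lambda)}\leq\Big\{2\log\frac{m|J|\omega}\pi+2z\Big\}^{1/2}\Big]\to\exp(-e^{-z}).$$

By Theorem 2, $o(k^2)$ cannot be replaced by $O(k^2)$. The theorem assumes no representation of the process in terms of independent variables, and no mixing condition beyond the one on the cumulants.

The index $\tau$ describes the worst case, and a particular process with a large index may well obey the double exponential law. One question is not settled here. For $0<\tau<\tau_c$, Theorem 1 bounds the upper tail on the correct scale, but we do not know whether the limiting distribution itself must be double exponential.
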